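# Online Experimental Design Under Propagating Interference: The Dimension of the Network Sets the Regret and the Estimation Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many network experiments a treatment changes the state of a unit, which changes the states of its neighbors, and so on without limit. We study online experiments on one trajectory of such a system, with far more units than rounds. We assume no decay of correlations. For regret we use only the standard bounded-span condition of average-reward reinforcement learning. On every sufficiently large network whose balls of radius $r$ contain about $r^D$ units, we prove that the minimax per-unit regret against the best centralized dynamic policy is $T^{(D+1)/(D+2)+o(1)}$. The upper bound does not depend on the number of units, and a decentralized algorithm attains it. We also determine the estimation-regret frontier: with regret $R$, the best simultaneous error for the long-run effects of assignments with bounded carryover is $R^{-1/(D+1)+o(1)}$. On bounded-degree expanders the minimax regret is of order $T/\log T$. The main tool is an area law, which says that bounded span alone lets space-time be cut into independent local control problems at almost no cost.

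## 1. Introduction

Under network interference, the treatment of one unit affects the outcomes of others. When an experiment runs over many rounds, its designer wants both accurate effect estimates and high welfare for the participants. Zhang and Wang (2024) studied this conflict through exposure mappings. They showed that the estimation error $e$ and the regret $R$ trade off as $e^2R\approx|\mathcal U_{\mathcal E}|$, the number of exposure super arms.

In their model the network forgets each assignment after one round. Epidemics, product adoption and congestion behave differently, because effects persist and travel. The best decision is then a dynamic policy, and any unit may eventually influence any other. Zhang and Wang list this reinforcement-learning problem first among their open directions.

Existing theory offers two routes. Regret bounds for factored Markov decision processes (MDPs) grow with the number of units $N$, so they give nothing when $N$ exceeds the number of rounds $T$. Scalable methods for networked MDPs avoid this by assuming that influence decays with distance, which excludes strong contagion. This leaves a basic question: **what can be learned in a large network when interference does not decay?**

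We answer it up to subpolynomial factors.

- **Minimax regret.** Suppose each unit has $d_s$ exposures and the span is at most $\tau$. On every large network of dimension $D$, the minimax regret is $d_s^{1/(D+2)}(\tau T)^{(D+1)/(D+2)}$. In particular, $\sqrt T$ regret is impossible even on a path.
- **Pareto frontier.** The trade-off law becomes $e^{D+1}R\approx d_s\tau^{D+1}$.
- **An area law.** On networks of polynomial growth, bounded span implies that policies which look only to distance $\varepsilon^{-1-o(1)}$ come within $\varepsilon$ of the centralized optimum.
- **General networks.** Sublinear regret independent of $N$ is possible on every network of bounded degree. On expanders the optimal rate is $\tau T/\log T$.

| Network | Minimax regret | Best error at regret $R$ |
|---|---|---|
| Path | $T^{2/3}$ | $R^{-1/2}$ |
| Planar grid | $T^{3/4}$ | $R^{-1/3}$ |
| Dimension $D$ | $T^{(D+1)/(D+2)}$ | $R^{-1/(D+1)}$ |

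Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the lower bounds and Section 5 the matching algorithm. Section 6 treats general networks and Section 7 concludes. All proofs are in the appendices.

## 2. Related Work

Our results connect two lines of research.

The first is online experimentation under interference. Simchi-Levi and Wang (2023) established the estimation-regret trade-off for ordinary bandits. Zhang and Wang (2024) and Wang et al. (2025) extended it to networks. Agarwal et al. (2024), Jia et al. (2024), Jamshidi et al. (2025), Wang et al. (2026) and Gleich et al. (2026) study regret under interference, without states that propagate. Hu and Wager (2022) and Jia et al. (2023) allow carryover and estimate a global effect under mixing assumptions.

The second is structured reinforcement learning. Bartlett and Tewari (2009) bounded regret in terms of the span, and Boone and Zhang (2024) obtained the optimal rate $\sqrt{\tau SAT}$ for one MDP with $S$ states and $A$ actions. Bounds for factored MDPs grow with the number of factors (Osband and Van Roy, 2014; Xu and Tewari, 2020; Chen et al., 2021; Rosenberg and Mansour, 2021). The closest model to ours is the networked MDP of Qu, Wierman and Li (2020) and Qu, Lin, Wierman and Li (2020). That literature, including Zhang et al. (2026), proves convergence of local policy optimization using spatial decay. We know of no earlier regret bound for it that is independent of $N$ under bounded span alone.

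Several of our tools are borrowed. Penalizing optimism by a span comes from Bartlett and Tewari (2009). Hellinger chain rules and variance-sensitive changes of measure appear in Foster et al. (2021) and Wang et al. (2024). Ball carving goes back to Awerbuch (1985) and Linial and Saks (1993). Frigo and Strumpen (2005) cut space-time recursively into trapezoids in order to schedule stencil computations. Our regret exponent also occurs for Lipschitz bandits (Kleinberg et al., 2008), where $D$ is instead the dimension of the arm space.

## 3. Framework

**Experiments with propagating interference.** The units $\mathcal U=[N]$ are the vertices of a known undirected graph. Let $B(i,r)$ be the set of units within distance $r$ of $i$. Each unit has a state in a finite set, and all states and outcomes are observed.

In round $t$, the *view* of unit $i$ is $Z_{i,t}=(X_{j,t-1})_{j\in B(i,1)}$. The learner gives each unit a treatment $a_{i,t}$ from a finite set. Then, independently across units,
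$$
s_{i,t}=\mathbf S_i(Z_{i,t},a_{i,t})\in[d_s],\qquad Y_{i,t}\sim p_i(\cdot\mid s_{i,t}),\qquad Y_{i,t}\in[k].
$$
The new state $X_{i,t}$ and the reward $r_{i,t}\in[0,1]$ are known functions of $(Z_{i,t},a_{i,t},Y_{i,t})$. The exposure mappings $\mathbf S_i$ are also known. The tables $p_i$ are unknown and may all differ. There are no resets.

An *instance* consists of the known functions, a starting state and the tables. A *design* sees everything except the tables, chooses the treatments, and reports estimates.

**Additional notation.** We take $T\ge3$. The constants $c,C>0$ depend only on $k$ and on the parameters $\kappa,D$ below. We write
$$\Lambda=\exp\big(C\log^{3/4}T\big)=T^{o(1)}.$$
The values of $c$, $C$ and $\Lambda$ may change from line to line. The squared Hellinger distance is $\mathfrak h^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$.

### 3.1 Motivation: the hardness of propagating interference

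Some assumption is needed, because one early mistake could otherwise trap the network in a bad state forever. Even when recovery is cheap, there are $Nd_s$ unknown distributions and each is sampled at most $T$ times. If $N\gg T$, the fitted law of even one round can be almost singular to the true law. Each local error may also spread through the whole network. Neither a global nor a unit-by-unit error analysis is therefore enough.

### 3.2 Setting

Let $V_h(x)$ be the largest expected total reward of all units over $h$ rounds from the joint state $x$. The maximum is over all policies, including those that use the whole history of the whole network.

**Condition 1 (bounded span).** For some $\tau\ge1$, we have $V_h(x)-V_h(x')\le\tau N$ for all $h,x,x'$.

In words, the starting state is worth at most $\tau$ per unit to an optimal planner. This holds if the average-reward optimality equation for the mean reward has a bias function of span at most $\tau/2$. It does not restrict how other policies behave.

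The sequence $\max_xV_h(x)$ is subadditive in $h$, and $\min_xV_h(x)$ is superadditive. By Fekete's lemma and Condition 1, there is an optimal gain $g^*$ with
$$\min_xV_h(x)\le Nhg^*\le\max_xV_h(x)\qquad\text{for all }h.\tag{1}$$
The regret is
$$\mathcal R=Tg^*-\frac1N\,\mathbb E\sum_{t\le T}\sum_i r_{i,t}.$$

**Condition 2 (growth).** For some $D\ge1$ and $\kappa\ge2$, we have $|B(i,r)|\le\kappa r^D$ for all $i$ and all integers $r\ge1$.

**Comparison with previous literature.**

1. A bandit with a correctly specified neighborhood exposure mapping and finitely many outcomes is a special case with $\tau=1$. The state stores the last treatment, and outcomes arrive one round late.
2. The networked MDP of Qu et al. is the case $X_{i,t}=Y_{i,t}$, with the pair (view, treatment) as the exposure.
3. In an epidemic, the exposure may consist of the unit's status, its treatment and its number of infected neighbors. Suppose the disease-free state is best and a blanket intervention reaches it within $\tau$ rounds. Then Condition 1 holds, however contagious the disease is.

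### 3.3 Goal: estimation-regret trade-off

An *assignment* $A$ fixes one treatment per unit for all time. We call it *stable* if there are numbers $g_i(A)$ such that, under $A$,
$$\Big|\mathbb E_x\sum_{t\le h}r_{i,t}-h\,g_i(A)\Big|\le\tau\qquad\text{for all }i,x,h.$$
Thus the total carryover on each unit is bounded. The long-run average treatment effect (ATE) between stable assignments is $\Delta(A,A')=\frac1N\sum_i\big(g_i(A)-g_i(A')\big)$. The estimation error is
$$e=\mathbb E\max_{A,A'\text{ stable}}\big|\hat\Delta(A,A')-\Delta(A,A')\big|,$$
with $e=0$ if no assignment is stable. The design does not know which assignments are stable.

Zhang and Wang take the maximum outside the expectation. We take it inside, because there are exponentially many assignments and the comparison may be chosen after seeing the data. The goal is to determine which pairs $(\mathcal R,e)$ can be guaranteed over all instances that satisfy Condition 1.

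## 4. Pareto-optimality

Define
$$R_T=d_s^{\frac1{D+2}}(\tau T)^{\frac{D+1}{D+2}}.$$
The lower bounds concern large networks whose dimension is exactly $D$.

**Condition 3.** We have $|B(i,r)|\ge\min(r^D,N)/\kappa$ for all $i$ and $r\ge1$. Moreover $d_s\ge3$, $k\ge2$, and $d_s\tau^{D+1}\le T\le N/C_0$ for a large enough constant $C_0=C_0(\kappa,D)$.

The inequality $d_s\tau^{D+1}\le T$ says only that $R_T\le T$.

**Theorem 1 (lower bounds).** Fix any network satisfying Conditions 2 and 3, and consider the instances satisfying Condition 1.

(i) Every design has $\mathcal R\ge cR_T$ on some instance.

(ii) Let $R_T\le R\le T$. If a design has $\mathcal R\le R$ on all instances, then on some instance
$$e\ge c\,\tau\,(d_s/R)^{1/(D+1)}.$$

**The challenge of the proof.** Independent copies of a hard single-unit problem give only $\sqrt T$. A harder instance must force many units to experiment together. Coordination over distance $H$ takes $H$ rounds, which would ordinarily make the span of order $H$.

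**The sketch of the proof.** We divide the network into cells of radius about $H$. Each cell has about $d_sH^D$ candidate interventions, and testing one occupies the whole cell for $H$ rounds. Only a fraction $\tau/H$ of the cells have a candidate that works, which keeps the span below $\tau$. Searching costs $d_sH^{D+1}$ per unit, and not searching costs $\tau T/H$. Balancing the two gives (i). Appendix A contains the proof.

## 5. Algorithm

**Tiles.** A *site* is a pair (unit, round). A *tile* is a finite set $P$ of sites with the following property: if $(i,t)\in P$ and $t$ is not the first round of $P$, then $(j,t-1)\in P$ for all $j\in B(i,1)$. Its *base* $S_P$ is the set of units in its first round. Its *tail* $P_{\ge t}$ is the set of its sites in rounds $t$ and later. A *tiling* is a partition into tiles.

A tile is a self-contained control problem. Given the views $z=(z_i)_{i\in S_P}$ in its first round, nothing outside it affects its sites. Let $V_P(z)$ be the optimal expected total reward of these sites. We allow each $z_i$ to be any view, even if two units disagree about the state of a common neighbor. Put
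$$\operatorname{osc}(P)=\max_zV_P(z)-\min_zV_P(z).$$

**Theorem 2 (area law).** Assume Condition 2 and let $3\le H_0\le T$. There are an integer $H\in[H_0,\Lambda H_0]$ and a random tiling of $\mathcal U\times[H]$, built from the graph alone, such that:

(i) every base lies in a ball of radius $\Lambda H$;

(ii) $\mathbb E\sum_P|S_P|\le\Lambda N$;

(iii) $\mathbb E\sum_P\operatorname{osc}(P)\le\Lambda\tau N$ for every instance satisfying Condition 1.

Suppose each tile runs its own optimal policy and ignores its effect on the others. The resulting loss is at most $\sum_P\operatorname{osc}(P)$, which is $\Lambda\tau/H$ per unit and round. A direct argument would write off every unit within distance $H$ of a cut. The theorem shows that the loss is instead governed by the area $N$ of one time slice.

**Confidence sets.** The algorithm uses each tile repeatedly, and we call each use an *episode*. A *mechanism* is a pair $x=(i,s)$, with law $p_x=p_i(\cdot\mid s)$. Let $\hat p_{x,m}$ be the empirical law of the first $m$ outcomes of $x$ inside the tile. The tile keeps the set
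$$\mathcal C=\big\{q:\ \mathfrak h^2(q_x,\hat p_{x,m})\le\beta/m\text{ for all }x\text{ and all }m\ge1\text{ reached in past episodes}\big\},$$
where $\beta=C\log T$. A superscript $q$ means that a quantity is computed with the tables $q$. Define
$$\Psi^q(P)=\frac1H\Big(|P|+\sum_t\operatorname{osc}^q(P_{\ge t})\Big),\qquad \Phi_P(q)=\min_zV_P^q(z)-\Psi^q(P),$$
where $t$ runs over the rounds of $P$.

> **Algorithm 1 (two-stage tile algorithm).**
>
> *Stage 1 (estimation, $T_1$ rounds).* Divide most of the units into separated batches. In episodes of $H_1$ rounds, each batch holds a local assignment on whose long-run value two plausible models disagree. Appendix C.1 gives the exact rule and the estimator.
>
> *Stage 2 (welfare).* Draw the tiling of Theorem 2 with $H_0=\max\{3,(\tau T/d_s)^{1/(D+2)}\}$, and repeat it every $H$ rounds. At the start of each of its episodes, tile $P$ picks $q\in\mathcal C$ maximizing $\Phi_P(q)$. It then runs, on its own sites, the policy that is optimal for $P$ under $q$. If $\mathcal C$ is empty, it acts arbitrarily.

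**Theorem 3 (ATE estimation).** Assume Condition 2. Let $H_1\ge4$ be a power of two with $H_1^D\le N$ and $\Lambda d_sH_1^{D+1}\le T$. Then Stage 1 lasts $T_1\le\Lambda d_sH_1^{D+1}$ rounds and achieves $e\le\Lambda\tau/H_1$.

**Theorem 4 (regret).** Assume Conditions 1 and 2. For every $N$ and every starting state,
$$\mathcal R\le T_1+\Lambda R_T.$$

With Stage 1 skipped, Theorems 1 and 4 identify the minimax regret up to the factor $\Lambda$. With both stages we obtain the whole frontier.

**Corollary 5 (trade-off).** Assume Conditions 1–3. For every $R\in[R_T,T]$, Algorithm 1 can be tuned so that
$$\mathcal R\le\Lambda R\qquad\text{and}\qquad e\le\Lambda\,\tau\,(d_s/R)^{1/(D+1)}.$$
By Theorem 1, these pairs form the Pareto frontier up to factors of $\Lambda$.

**Comparison with the baselines.** A bound that pays for all $Nd_s$ mechanisms, such as $\sqrt{\tau Nd_sT}$, exceeds $T$ once $N>T$. Theorem 4 contains no $N$, not even in a logarithm. Nor does it depend on the numbers of local states and treatments. At $D=1$ the frontier has the exponent found by Zhang and Wang (2024), and in every higher dimension accuracy costs polynomially more.

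## 6. Extension to networks of exponential growth

An expander cannot be cut into small pieces with small boundaries. Learning at a rate independent of $N$ is still possible, but it is slow.

**Theorem 6.** Assume Condition 1, $|B(i,1)|\le\kappa$ for all $i$, and $T\ge d_s^2$.

(i) Some design has $\mathcal R\le C\tau T/\log T$ for every $N$.

(ii) Suppose also that $|B(i,r)|\ge\min(\exp(r/\kappa),N)$ for all $i$ and $r\ge1$, and that $d_s\ge3$, $k\ge2$, $\tau\le\log T$ and $N\ge T^{C}$. Then every design has $\mathcal R\ge c\tau T/\log T$ on some instance.

## 7. Conclusion and future work

Correlation decay is not needed to learn in a large network. Under bounded span, the growth of the network determines the regret. It also determines the price of estimating long-run effects.

Several questions remain open.

- The bounds for polynomial growth differ by the factor $\Lambda$.
- Stage 2 takes time linear in $N$, but exact planning in a tile is exponential in the size of the tile.
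- Our hard instances give each unit $O(\log T)$ bits of memory with known updates. We have not proved the lower bounds for local states of constant size.
- We assume a known network, correct exposure mappings and conditionally independent outcomes.

## Appendix A. Proof of Theorem 1

We first prove a statement for arbitrary graphs.

**Proposition 7.** Let $d_s\ge3$ and $k\ge2$, and let $H\ge\tau$ be an integer. Put $n=(d_s-2)\min_i|B(i,H)|$ and $v^+=\max_i|B(i,2H)|$. Among instances satisfying Condition 1:

(a) If $N\ge32Hv^+/\tau$, every design has $\mathcal R\ge c\min(\tau T/H,\ nH)$ on some instance.

(b) If $n\ge4$, every design that always has $\mathcal R\le nH/16$ has $e\ge c\tau/H$ on some instance.

### A.1 The construction

Choose a maximal set of *roots* at pairwise distance greater than $2H$. Assign each unit to its nearest root, breaking ties by a fixed order. Each resulting *cell* contains a ball of radius $H$ and has at most $v^+$ units. It is spanned by a rooted tree of depth at most $2H$.

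The treatments are $0,\dots,d_s-1$. Treatment $0$ means "opt out" and treatment $1$ means "participate". Treatment $a\ge2$ at unit $i$ means "participate and request the *key* $(i,a)$". The states implement the following known rules, with messages moving one tree edge per round.

1. Each unit tells its parent whether it participates and all its children reported participation. It also passes up the smallest key among its own request and its children's messages.
2. The root counts consecutive rounds in which its own report is positive. When the count reaches $H$, it resets the count and *issues* the smallest key it sees, if any, as its new token. A negative report resets the count and clears the token. Every other unit copies its parent's token.
3. Unit $i$ has exposure "key $a$" if it holds the token $(i,a)$. Otherwise its exposure is "harvest" if its success bit is $1$, and "idle" if not. This makes $d_s$ exposures. Outcomes are $0$ or $1$.
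4. A unit's flag is $1$ if a key exposure has just given it outcome $1$, or if a child's flag was $1$. The root's success bit equals its flag. Every other unit copies its parent's success bit.

Initially all messages are empty or zero. We use two facts.

- **(F1)** For each issue, every unit of the cell must participate in $H$ rounds, and different issues need different rounds.
- **(F2)** Suppose the tables are deterministic. Under any assignment, all exposures are constant after the first $10H$ rounds, and these constant values do not depend on the starting state.

For (F2), the root's token is final by round $3H$ and all tokens by round $5H$. The root's flag is then final by round $7H+1$, and all success bits by round $9H+1$.

Fix $n$ *candidate* keys in each cell. A cell may have one *prize* key among its candidates. The prize key gives outcome $1$, and so does the harvest exposure in a cell with a prize. All other outcomes are $0$. Nothing about a prize is visible until its key has been issued.

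### A.2 Proof of Proposition 7(a)

Let the reward be $1/2$ for opting out, and $Y_{i,t}$ for participating. Put $L=\lceil15H/\tau\rceil$, so that $15\le L\le16H/\tau$ and $N\ge2Lv^+$.

Sort the cells by decreasing size and form consecutive groups of $L$ cells. An incomplete last group gets no prize. In each complete group, independently, make one of the $Ln$ candidates the prize, uniformly at random.

Let $b_j$ be the smallest cell size in group $j$. By the sorting,
$$\sum_jb_j\ge\frac NL-v^+\ge\frac N{2L},$$
and the number $N_1$ of units in prize cells is at most $N/L+v^+\le3N/(2L)$.

From any state, a unit earns at most $1$ per round in a prize cell, and at most $1/2$ elsewhere. By (F2), a suitable assignment attains these amounts, apart from a total loss of at most $10HN_1\le\tau N$. So Condition 1 holds and $g^*=1/2+N_1/(2N)$. The regret is a sum of nonnegative shortfalls, one for each site.

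Fix a group $j$, the design's random seed and the prizes of the other groups. Run the design with no prize in group $j$, and list the distinct candidates it issues there in time order. The true run agrees with this run until the prize is issued. With probability at least $1/2$, the prize is not among the first $\lfloor Ln/2\rfloor$ entries of the list. In that case there are two possibilities.

- The prize is never issued. Its cell then loses at least $b_jT/2$.
- At least $\lfloor Ln/2\rfloor-n\ge Ln/4$ keys are issued in cells of the group that have no prize. By (F1), these cells lose at least $b_jHLn/8$.

Summing over groups gives
$$\mathbb E\,\mathcal R\ge\frac1{32}\min(T/L,\ nH).\qquad\blacksquare$$

### A.3 Proof of Proposition 7(b)

Put $\varepsilon=\tau/(10H)$. Now let the reward be $1$ for opting out, and $\varepsilon Y_{i,t}$ for participating. Give every cell an independent uniform prize, and call the vector of prizes $\nu$. Then $V_h(x)=Nh$, so Condition 1 holds. By (F2), every assignment is stable.

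Let $m_K$ be the number of issues in cell $K$. By (F1), each issue costs at least $|K|H/2$. The regret bound therefore gives
$$\sum_K|K|\,\mathbb Em_K\le Nn/8.$$

Call $K$ *open* if its prize is never issued and $m_K\le n/2$. The list argument above shows that, with probability at least $1/2$, either $K$ is open or $m_K>n/2$. By Markov's inequality,
$$\sum_K|K|\,\mathbb P(K\text{ is open})\ge N/4.$$

Add to the data the answer to whether each issued key is a prize. The prize of an open cell is then conditionally uniform on at least two keys. Let $\nu'$ be a conditionally independent copy of $\nu$ given the data. In expectation, the cells where $\nu$ and $\nu'$ differ contain at least $N/8$ units.

Consider the assignment in which all units participate and exactly the keys in $\nu$ are requested. Its ATE against universal opting out differs between $\nu$ and $\nu'$ by at least $\varepsilon/8$ in expectation. The pairs $(\nu,\text{data})$ and $(\nu',\text{data})$ have the same law. By the triangle inequality, the average of $e$ over $\nu$ is at least $\varepsilon/16$. $\blacksquare$

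### A.4 Completing the proof

For Theorem 1(i), take $H=\lceil(\tau T/d_s)^{1/(D+2)}\rceil$. Condition 3 gives $\tau\le H\le2T^{1/(D+1)}$. Hence $n\ge cd_sH^D$ and $32Hv^+/\tau\le CT\le N$. Proposition 7(a) gives $\mathcal R\ge cR_T$.

For (ii), take $H=\lceil C_1(R/d_s)^{1/(D+1)}\rceil$ with $C_1$ large. Since $R\ge R_T\ge d_s\tau^{D+1}$, we have $H\ge\tau$. Also $H^D\le N$, so $n\ge d_sH^D/(3\kappa)\ge4$ and $nH\ge16R$. Proposition 7(b) applies. $\blacksquare$

## Appendix B. Proof of Theorem 2

A *slab* is a tile $\mathcal U\times W$, where $W\subseteq[H]$ is an interval. A nonempty intersection of two tiles is a tile, and it starts at the later of their two first rounds. Empty sets are ignored in all sums.

### B.1 A tiling inequality

Call a nonnegative function $\omega$ on tiles *regular* if it has the following property. Whenever a tile $P$ is partitioned into two families of tiles $\mathcal A$ and $\mathcal B$, and every member of $\mathcal A$ starts when $P$ starts,
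$$\sum_{Q\in\mathcal A}\omega(Q)\le\omega(P)+\sum_{Q\in\mathcal B}\omega(Q).\tag{2}$$

**Lemma 8.** The functions $|S_P|$ and $\operatorname{osc}(P)$ are regular. On slabs they are at most $N$ and $2\tau N$, respectively.

*Proof.* The claims for $|S_P|$ are immediate.

Under any policy, the conditional expected reward in a tile $Q$ is at most $V_Q$ evaluated at its initial views. Running each tile's optimal policy attains all these bounds at once. So for all views $z$ on the base of $P$,
$$
\sum_{\mathcal A}V_Q(z_{S_Q})+\sum_{\mathcal B}\min V_Q\ \le\ V_P(z)\ \le\ \sum_{\mathcal A}V_Q(z_{S_Q})+\sum_{\mathcal B}\max V_Q.\tag{3}
$$
The tiles in $\mathcal A$ have disjoint bases. Hence one choice of $z$ maximizes all their values, and another minimizes them all. Use the first in the left inequality and the second in the right inequality, and subtract. This gives (2).

In a slab, the first round contributes a reward between $0$ and $N$. After it the views come from a joint state, so Condition 1 applies. Thus $\operatorname{osc}\le N+\tau N$. $\blacksquare$

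For a tiling $\mathcal T$, write $\omega(\mathcal T)=\sum_{Q\in\mathcal T}\omega(Q)$.

**Lemma 9.** Let $\omega$ be regular and at most $\theta$ on slabs. For every tiling $\mathcal T$ of $\mathcal U\times[H]$, every round $t$ and every interval $W$,
$$
\sum_{Q\in\mathcal T}\omega(Q_{\ge t})\le\theta+2\omega(\mathcal T),\qquad
\sum_{Q\in\mathcal T}\omega\big(Q\cap(\mathcal U\times W)\big)\le2\theta+4\omega(\mathcal T).
$$

*Proof.* The tails $Q_{\ge t}$ partition a slab. Those that start after $t$ are whole members of $\mathcal T$, so they contribute at most $\omega(\mathcal T)$. By (2), the others contribute at most $\theta+\omega(\mathcal T)$.

For $W=[t,t']$, inequality (2) gives $\omega(Q\cap(\mathcal U\times W))\le\omega(Q_{\ge t})+\omega(Q_{\ge t'+1})$. Apply the first bound twice. $\blacksquare$

### B.2 Cutting in one direction

**Lemma 10.** Let $H=M^J$ for integers $M\ge2$ and $J\ge1$. Let $f:\mathcal U\to\mathbb Z$ change by at most $1$ along each edge. Every tiling $\mathcal T$ of $\mathcal U\times[H]$ has a random refinement $\mathcal T'$ with two properties. First, $f$ varies by less than $2H$ on each base. Second, for every regular $\omega$ that is at most $\theta$ on slabs,
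$$\mathbb E\,\omega(\mathcal T')\le3^JM\big(2\theta+4\omega(\mathcal T)\big).$$

*Proof.* For $E\subseteq\mathbb Z\times[H]$, let $E^f=\{(i,t):(f(i),t)\in E\}$. If $E$ is a tile for the infinite path $\mathbb Z$, then $E^f$ is a tile or is empty. Put
$$\omega'(E)=\sum_{Q\in\mathcal T}\omega(E^f\cap Q),\qquad \Theta=2\theta+4\omega(\mathcal T).$$

Suppose a strip $\mathbb Z\times W$ is partitioned into families of tiles $\mathcal A$ and $\mathcal B$, and every member of $\mathcal A$ starts when $W$ starts. Apply (2) inside each $Q\cap(\mathcal U\times W)$, sum over $Q$, and use Lemma 9. We get
$$\sum_{\mathcal A}\omega'(E)\le\Theta+\sum_{\mathcal B}\omega'(E).\tag{4}$$

*The shapes.* For $b\ge2h$, define
$$
\mathrm{Trap}(b,h)=\{(u,t):0\le t<h,\ t\le u<b-t\},
$$
$$
\mathrm{Gap}(h)=\{(u,t):0\le t<h,\ -t\le u<t\}.
$$
Trapezoids are tiles. The translates of these two shapes by $b\mathbb Z$ partition a strip of height $h$.

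We tile gaps recursively. The set $\mathrm{Gap}(1)$ is empty. Cut $\mathrm{Gap}(Mh)$ into $M$ layers of height $h$. Layer $0$ is $\mathrm{Gap}(h)$. Each layer $l=1,\dots,M-1$ consists of one copy of $\mathrm{Trap}(2lh,h)$ and two copies of $\mathrm{Gap}(h)$.

*The cost of gaps.* The cost of a gap is the sum of $\omega'$ over its trapezoids. Add up the costs of all integer horizontal translates of $\mathrm{Gap}(h)$, and let $\gamma(h)$ be the largest such sum over the possible starting rounds. Only finitely many terms are nonzero.

Apply (4) to the partition of a strip with period $b$, taking the copies of $\mathrm{Trap}(b,h)$ as $\mathcal A$. Summing over the $b$ possible offsets gives, for any starting round,
$$\sum_{u\in\mathbb Z}\omega'\big(u+\mathrm{Trap}(b,h)\big)\le b\,\Theta+\gamma(h).\tag{5}$$
Therefore
$$
\gamma(Mh)\le(2M-1)\gamma(h)+\sum_{l=1}^{M-1}\big(2lh\,\Theta+\gamma(h)\big)\le3M\gamma(h)+M^2h\,\Theta .
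$$
Since $\gamma(1)=0$, induction gives $\gamma(H)/H\le M\Theta(3^J-1)/2$.

*The refinement.* Tile $\mathbb Z\times[H]$ by copies of $\mathrm{Trap}(2H,H)$ and recursively tiled copies of $\mathrm{Gap}(H)$. Use period $2H$ and a uniformly random offset. Let $\mathcal T'$ consist of the nonempty sets $E^f\cap Q$. Every trapezoid has width at most $2H$, which gives the first property. By (5),
$$\mathbb E\,\omega(\mathcal T')\le\frac{2H\Theta+2\gamma(H)}{2H}\le3^JM\Theta.\qquad\blacksquare$$

### B.3 Choosing the directions

On a lattice, it suffices to apply Lemma 10 to each coordinate. The next lemma supplies substitutes for coordinates on a general graph.

**Lemma 11.** Assume Condition 2 and $3\le H\le T^C$. All but $N/H$ units can be divided into clusters, colored with $m=\lceil\log^{1/4}H\rceil$ colors, with two properties. Each cluster lies in a ball of radius $\Lambda H$. Distinct clusters of the same color are more than $4H$ apart.

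*Proof.* Let $\delta=\exp(-\log^{3/4}H)$. For each color in turn, start with $U$ equal to the set of uncolored units. While $U$ is nonempty, pick $i\in U$ and the least $r\in\{0,4H,8H,\dots\}$ such that
$$|B(i,r+4H)\cap U|\le(1+\delta)\,|B(i,r)\cap U|.$$
Make $B(i,r)\cap U$ a cluster, and remove $B(i,r+4H)$ from $U$.

If $r>0$, then $(1+\delta)^{r/(4H)}\le\kappa r^D$. Hence $r\le CH\delta^{-1}\log H\le\Lambda H$. Each color leaves at most a fraction $\delta$ of the remaining units uncolored, and $\delta^m\le1/H$. $\blacksquare$

*Proof of Theorem 2.* Take $J=\lceil\sqrt{\log H_0}\,\rceil$, $M=\lceil H_0^{1/J}\rceil$ and $H=M^J$. Then $H_0\le H\le2^JH_0$ and $3^JM\le\exp(C\sqrt{\log T})$.

Apply Lemma 11. For each color $j$, let $f_j(i)$ be the distance from $i$ to the units of color $j$, capped at $2H$. Start from the single tile $\mathcal U\times[H]$, and apply Lemma 10 to $f_1,\dots,f_m$ in turn. For every regular $\omega$ that is at most $\theta$ on slabs, the resulting tiling has expected cost at most
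$$(6\cdot3^JM)^m\,\theta\le\Lambda\theta.$$

Next, split each tile according to the connected components of its base. The pieces are tiles with the same first round, so by (2) the cost does not increase.

Suppose a component contains a unit of color $j$. Then $f_j<2H$ on the whole component. Since it is connected, it lies within distance $2H$ of a single cluster, and hence in a ball of radius $\Lambda H$.

The other components contain only uncolored units, so their tiles have at most $(N/H)H=N$ sites in total. Split these tiles into single sites. For both functions in Lemma 8, this adds at most $N$ to the cost. Lemma 8 now gives (ii) and (iii). $\blacksquare$

## Appendix C. Proofs of the results on Algorithm 1

We may assume $d_s\le T$, since otherwise the statements are trivial or vacuous. All bases below have at most $\Lambda H^D\le T^C$ units, where $H$ is the episode length.

Consider episode $j$ of a tile $P$. Let $m_x$ be the number of earlier uses of mechanism $x$ in this tile. Put $b_x=\min(1,4\beta/m_x)$, with $b_x=1$ if $m_x=0$. Let $U_j$ be the sum of $b_x$ over all uses of mechanisms in the episode, and let $\xi_j=\min(1,U_j)$. Write $\mathbb E_j$ for expectation given everything before the episode. Appendix E proves three facts.

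- **(S1)** With probability at least $1-1/T$, we have $p\in\mathcal C$ in every episode.
- **(S2)** Suppose $p,q\in\mathcal C$ and the tile follows a deterministic policy. Then the laws $\mathbb P,\mathbb Q$ of the episode under $p,q$ satisfy $\mathfrak h^2(\mathbb P,\mathbb Q)\le88\,\mathbb E_j\xi_j$.
- **(S3)** On every trajectory, $\sum_j\xi_j\le Cd_s|S_P|\log^2T$.

### C.1 Stage 1 and the proof of Theorem 3

In this subsection we write $H=H_1$.

**Batches.** Apply Lemma 11. For a set $S$ of units, let $S^+$ be the set of units within distance $H$ of $S$. For clusters of one color, these enlargements are disjoint and each has at most $\Lambda H^D$ units.

Group the clusters of each color greedily into *batches* $S$, closing a batch as soon as $|S^+|\ge H^D$. Put $w_S=\max(|S^+|,H^D)$. Then $w_S\le\Lambda H^D$, and for each color
$$\sum_Sw_S\le N+H^D\le2N.$$
A batch uses the tile $\{(i,t):1\le t\le H,\ \operatorname{dist}(i,S)\le H-t\}$, which contains $S\times[H]$. Let $F$ be the total reward on $S\times[H]$.

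**Lemma 12.** Let $A$ be stable and $g=\sum_{i\in S}g_i(A)$. Then, from every starting state,
$$\mathbb E(F-Hg)^2\le\sigma_S^2,\qquad\text{where }\sigma_S=C\tau w_S\log H.\tag{6}$$

*Proof.* Generate the outcomes from independent uniform variables, one for each site. For a dyadic interval $W\subseteq[H]$, let $\mu_i(W)$ be the expected reward of unit $i$ during $W$, given the state just before $W$.

If $W$ has halves $W'$ and $W''$, put $\eta_i(W)=\mu_i(W')+\mu_i(W'')-\mu_i(W)$. If $W=\{t\}$, put $\eta_i(W)=r_{i,t}-\mu_i(W)$. Then
$$\sum_{t\le H}r_{i,t}=\mu_i([H])+\sum_W\eta_i(W).$$

Stability gives $|\eta_i(W)|\le3\tau$. Given the history before $W$, the variable $\eta_i(W)$ has mean zero. It then depends only on the uniform variables of units within distance $|W|$ of $i$. So two terms with the same length $h$ are uncorrelated, unless they have the same interval and their units are within distance $2h$. Since $D\ge1$,
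$$
\mathbb E\Big(\sum_{|W|=h}\sum_{i\in S}\eta_i(W)\Big)^2\le\frac Hh\,|S|\,\kappa(2h)^D\cdot9\tau^2\le C\tau^2w_S^2 .
$$
There are $1+\log_2H$ lengths, and $|\sum_{i\in S}\mu_i([H])-Hg|\le\tau|S|$. The triangle inequality in $L^2$ gives (6). $\blacksquare$

**The rule.** Call a number $g$ *plausible* for an assignment $A$ if, for some $q\in\mathcal C$, inequality (6) holds under $(q,A)$ from every starting state. This depends only on the restriction of $A$ to $S^+$. Call $A$ *unresolved* if two of its plausible values differ by more than $8\sigma_S/H$.

The colors take turns. All batches of one color run $n=\lceil\Lambda d_sH^D\rceil$ episodes of length $H$ in parallel. In each episode a batch holds an unresolved assignment on $S^+$, if there is one. All other treatments are arbitrary. Thus $T_1=mnH\le\Lambda d_sH^{D+1}$.

At the end, let $\hat g_S(A)$ be any plausible value, clipped to $[0,|S|]$, or $0$ if there is none. Report
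$$\hat\Delta(A,A')=\frac1N\sum_S\big(\hat g_S(A)-\hat g_S(A')\big).$$

**Analysis.** Suppose $p\in\mathcal C$ and the batch holds an unresolved assignment, with witnesses $(q,g)$ and $(q',g')$. By Chebyshev's inequality, the event $|F-Hg|\le4\sigma_S$ has probability at least $15/16$ under $q$ and at most $1/16$ under $q'$. One of these two episode laws is therefore at total variation distance at least $7/16$ from the true law. Total variation is at most $\sqrt2\,\mathfrak h$, so (S2) gives $\mathbb E_j\xi_j\ge c$.

Let $\xi'_j=\xi_j$ in such episodes, and $\xi'_j=1$ in all others. By Azuma's inequality, $\sum_{j\le n}\xi_j'\ge cn/2$ with probability at least $1-1/T$. We choose $n$ so that $cn/2$ exceeds the bound in (S3). Hence, with probability at least $1-2/T$, the event in (S1) holds and some episode has no unresolved assignment. The sets $\mathcal C$ only shrink, so no assignment is unresolved at the end.

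On this event, Lemma 12 shows that the true value of every stable $A$ is plausible. So, for all stable $A$ at once,
$$\Big|\hat g_S(A)-\sum_{i\in S}g_i(A)\Big|\le8\sigma_S/H.$$
Off this event the error is at most $|S|$. Summing over batches and accounting for the uncolored units,
$$
e\le\frac2N\Big(\sum_S\frac{8\sigma_S}H+\frac{2N}T+\frac NH\Big)\le\frac{Cm\tau\log H}H\le\frac{\Lambda\tau}H.\qquad\blacksquare
$$

### C.2 Proof of Theorem 4

We may assume $R_T\le T$.

**Step 1: variance inside a tile.** Fix a tile $P$ with base $S$. Fix tables $q$, and run the $q$-optimal policy under $q$. Let $\rho_t$ be the tile's reward in round $t$, and put $F=\sum_t\rho_t$. We claim that
$$\operatorname{Var}_{\mathbb Q}F\le4|S|H\,\Psi^q(P).\tag{7}$$

Write $V^{(t)}=V^q_{P_{\ge t}}$, and let $u_t=V^{(t)}(Z_t)-\min V^{(t)}$. Both are zero after the last round. In this step, conditional moments are taken given the history before round $t$.

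By the Bellman equation, $F-\mathbb EF$ is the sum of the martingale increments of $\rho_t+u_{t+1}$. Hence
$$\operatorname{Var}F\le2|S||P|+2\sum_t\mathbb E\operatorname{Var}_t(u_{t+1}).$$
Rewards are nonnegative, so $\min V^{(t)}\ge\min V^{(t+1)}$. It follows that $u_t-\mathbb E_tu_{t+1}\le\mathbb E_t\rho_t\le|S|$. Shifting the index of summation,
$$
\sum_t\mathbb E\operatorname{Var}_t(u_{t+1})\le\sum_t\mathbb E\big[u_t^2-(\mathbb E_tu_{t+1})^2\big]\le2|S|\sum_t\operatorname{osc}^q(P_{\ge t}).
$$
This proves (7).

**Step 2: change of measure.** Let $\mathbb P$ be the law of the episode when the same policy runs under the true tables. Write $\mathfrak h=\mathfrak h(\mathbb P,\mathbb Q)$. Integrate $F-\mathbb E_{\mathbb Q}F$ against the identity
$$\mathbb P-\mathbb Q=2\sqrt{\mathbb Q}\,\big(\sqrt{\mathbb P}-\sqrt{\mathbb Q}\big)+\big(\sqrt{\mathbb P}-\sqrt{\mathbb Q}\big)^2 .$$
By Cauchy–Schwarz, (7) and $0\le F\le|S|H$,
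$$
|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le2\sqrt{2\mathfrak h^2\operatorname{Var}_{\mathbb Q}F}+2|S|H\,\mathfrak h^2\le\Psi^q(P)+10|S|H\,\mathfrak h^2.
$$

Suppose $p\in\mathcal C$ in episode $j$. The chosen $q$ satisfies $\Phi_P(q)\ge\Phi_P(p)$, so (S2) gives
$$\mathbb E_jF\ge\Phi_P(p)-880\,|S|H\,\mathbb E_j\xi_j .$$
If $p\notin\mathcal C$, we still have $F\ge0\ge\Phi_P(p)-|P|$. By (S1) and (S3), the expected reward of the tile over $n\le T/H$ episodes is at least
$$n\,\Phi_P(p)-Cd_s|S_P|^2H\log^2T.\tag{8}$$

**Step 3: summing over tiles.** Let $\omega(P)=|S_P|+\operatorname{osc}(P)$. By Lemma 8, $\omega$ is regular and at most $3\tau N$ on slabs. By Theorem 2, the tiling satisfies $\mathbb E\,\omega(\mathcal T)\le\Lambda\tau N$.

We have $\Psi^p(P)=\frac1H\sum_t\omega(P_{\ge t})$, where $t$ runs over the rounds of $P$. Lemma 9 therefore gives
$$\sum_P\Psi^p(P)\le3\tau N+2\omega(\mathcal T).$$
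By (1) and (3),
$$NHg^*\le\sum_P\max V_P\le\sum_P\min V_P+\omega(\mathcal T).$$
Together these give $\mathbb E\sum_P\Phi_P(p)\ge NHg^*-\Lambda\tau N$. Theorem 2 and Condition 2 also give $\mathbb E\sum_P|S_P|^2\le\Lambda H^DN$.

Now sum (8) over the tiles. Stage 1 adds at most $T_1$ to the regret, and an incomplete last period adds at most $H$. Thus
$$\mathcal R\le T_1+\Lambda\Big(\frac{\tau T}H+d_sH^{D+1}\Big).$$
Since $H_0\le H\le\Lambda H_0$, the right side is at most $T_1+\Lambda R_T$. $\blacksquare$

### C.3 Proof of Corollary 5

Let $H_1$ be the largest power of two with $\Lambda d_sH_1^{D+1}\le R$, where $\Lambda$ is the factor in Theorem 3. If $H_1\ge4$, then $H_1^D\le T\le N$, and Theorems 3 and 4 give the claim. If there is no such $H_1\ge4$, skip Stage 1 and report zero. Then $e\le1$, which is within the stated bound after enlarging $\Lambda$. $\blacksquare$

## Appendix D. Proof of Theorem 6

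For (ii), apply Proposition 7(a) with $H=\lceil\kappa\log T\rceil$. Here $H\ge\tau$, $n\ge T$ and $v^+\le\kappa^{2H}\le T^C$.

For (i), let $H=\lceil\log T/(8\log\kappa)\rceil$ and $L=1+H\kappa^H$. Then $L\le CT^{1/8}\log T$.

**Sensitivity.** For any tables and any $h\le H$, changing the state of one unit changes $V_h$ by at most $H\kappa^H$. To see this, generate the outcomes from independent uniform variables, and let the planner observe the past ones. This does not change $V_h$. From the altered state, the planner can replay the treatments that the optimal policy would choose from the original state with the same variables. Rewards then differ only within distance $H$ of the altered unit.

Changing one outcome therefore changes the current reward plus the continuation value by at most $L$. Telescoping the Bellman equation shows that the $q$-optimal policy, when run under tables $q'$, has total reward $F$ with
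$$\big|\mathbb E_{q'}F-V_H^q\big|\le L\ \mathbb E_{q'}\sum_{\text{uses of mechanisms }x}\mathrm{TV}(q_x,q'_x).\tag{9}$$

**The design.** Work in blocks of $H$ rounds. At the start of a block, let $m_x$ be the current counts. Choose $q$ to maximize $V_H^q$ at the current state, subject to $\mathfrak h^2(q_x,\hat p_{x,m_x})\le\beta/m_x$ whenever $m_x\ge1$. Then run the $q$-optimal policy.

**Analysis.** Let $J$ be the number of mechanisms whose true law violates its constraint. By the first bound in Appendix E, $\mathbb EJ\le Nd_s/T$. Replacing these laws by their empirical estimates gives feasible tables. By (9) and the choice of $q$, we have $V_H^q\ge V_H^p-LHJ$.

A second use of (9) shows that the expected reward of the block is at least
$$V_H^p-2LHJ-L\,\mathbb E\sum_{\text{uses}}\sqrt{2b_x},\qquad b_x=\min(1,4\beta/m_x).$$
By (1) and Condition 1, $V_H^p\ge NHg^*-\tau N$.

At the $l$-th use of a mechanism with $l>2H$, we have $m_x\ge l/2$. So, over the whole experiment, each unit contributes at most $C(d_sH+\sqrt{\beta d_sT})$ to the last sum. Therefore
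$$\mathcal R\le\frac{\tau T}H+H+CL\big(d_sH+\sqrt{\beta d_sT}\big).$$
Since $d_s\le\sqrt T$, the terms after the first are at most $CT^{7/8}\log^2T\le CT/\log T$. $\blacksquare$

## Appendix E. Auxiliary lemmas

**Proof of (S1).** The successive outcomes of a mechanism inside a tile can be read from an i.i.d. sequence with law $p_x$. The method of types (Cover and Thomas, 2006, Theorem 11.2.1) gives
$$\Pr\big(\mathrm{KL}(\hat p_{x,m}\,\|\,p_x)>u\big)\le(m+1)^k\exp(-mu).$$
Since $\mathrm{KL}\ge2\mathfrak h^2$, a given mechanism ever violates its constraint with probability at most $T(T+1)^k\exp(-2\beta)$. Take a union bound over the $d_s|S_P|\le T^C$ mechanisms of the tile, with $\beta$ a large enough multiple of $\log T$. $\blacksquare$

**Proof of (S2).** If $p,q\in\mathcal C$, the triangle inequality gives $\mathfrak h^2(p_x,q_x)\le b_x$. Reveal the outcomes of the tile one site at a time, in time order. Put $a=\mathbb E_j\xi_j$.

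Let $\mathbb Q'$ use $q$ as long as the running sum of the $b_x$, including the current site, is at most $1/2$. After that, let it use $p$. Let $\Pi$ be the product of $1-\mathfrak h^2(p_x,q_x)$ over the sites where $q$ is used. Then
$$\Pi\ge1/2,\qquad 1-\Pi\le\min(U_j,1/2).$$

Let $Z=\sqrt{\mathbb Q'/\mathbb P}$ on the support of $\mathbb P$. Successive conditioning gives $\mathbb E_{\mathbb P}[Z/\Pi]=1$. Hence $\eta=\mathfrak h^2(\mathbb P,\mathbb Q')=1-\mathbb E_{\mathbb P}Z$ satisfies
$$
\eta\le2\,\mathbb E_{\mathbb P}[Z(1-\Pi)]\le2a+2\sqrt{\mathbb E_{\mathbb P}(Z-1)^2\ \mathbb E_{\mathbb P}(1-\Pi)^2}\le2a+2\sqrt{\eta a}.
$$
It follows that $\eta\le8a$.

The laws $\mathbb Q$ and $\mathbb Q'$ agree outside the event $E=\{U_j>1/2\}$. Also $\sqrt{\mathbb Q'(E)}\le\sqrt{\mathbb P(E)}+\sqrt{2\eta}$ and $\mathbb P(E)\le2a$. So
$$\mathfrak h^2(\mathbb Q,\mathbb Q')\le\mathbb Q'(E)\le2\mathbb P(E)+4\eta\le36a.$$
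The triangle inequality gives $\mathfrak h^2(\mathbb P,\mathbb Q)\le2(8a+36a)=88a$. $\blacksquare$

**Proof of (S3).** Let $n_x$ be the number of uses of $x$ in an episode. For each $x$, there are at most $1+\log_2T$ episodes with $n_x>m_x$. In these episodes use $\xi_j\le1$. In every other episode,
$$\xi_j\le4\beta\sum_{x:\,n_x>0}\frac{n_x}{m_x}\le8\beta\sum_{x:\,n_x>0}\log\frac{m_x+n_x}{m_x}.$$
Over all episodes, the logarithms for each $x$ sum to at most $\log T$. There are $d_s|S_P|$ mechanisms, which gives (S3). $\blacksquare$
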